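# The Minimax Regret of Online Statistical Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistical arbitrageur selects a portfolio, buys it at a low threshold and sells it at a high one. We determine how well an online trader can compete, in profit and on arbitrary prices, with the best portfolio and thresholds in hindsight. Suppose there are $n$ assets and $T$ rounds, and the trader may hold positions $\Lambda$ times as large as those of the benchmark. For $\Lambda<3/2$ the minimax regret is linear. For $k-\frac12<\Lambda<k+\frac12$ with an integer $k\ge2$, it equals

$$\sqrt T\cdot\min\Big\{T^{\frac1{2k}},\ \big(1+n/\sqrt T\big)^{\frac1{k-1}}\Big\}$$

up to a factor $O(\log^3T)$. The optimal dimension-free rates therefore form a staircase $T^{3/4},T^{2/3},T^{5/8},\dots$, with one step per unit of leverage. Under the noisy XOR assumption, no polynomial-time trader with constant leverage attains regret $\mathrm{poly}(n)\,T^{1-c}$ for any $c>0$. For pairs trading we give an efficient algorithm with regret $\tilde O(\sqrt T)$ at the optimal leverage $3/2$.

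## 1 Introduction

Online decisions often have consequences that outlast the round in which they are made. Anava, Hazan and Mannor [AHM13] studied learning with memory in order to construct mean reverting portfolios online. Their regret bounds concern a quadratic proxy for mean reversion. To earn money, they apply a *band rule* to the resulting portfolio: buy at a lower threshold and sell at an upper one. This second step has no guarantee, and they end by asking how to choose the trading strategy together with the portfolio.

We study that question with profit as the objective. The benchmark is the most profitable band rule in hindsight, over all portfolios of unit norm and all thresholds. Its profit is neither concave nor continuous in these parameters. Its memory is unbounded, since its position depends on which threshold was reached last.

Our main result (Theorem 3.1) gives the minimax regret, up to logarithms, for all $n$ and $T$ and every leverage other than $\frac32,\frac52,\frac72,\dots$. In the worst case over $n$, the rates are as follows.

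| Leverage | below $\frac32$ | $(\frac32,\frac52)$ | $(\frac52,\frac72)$ | $(\frac72,\frac92)$ | $2\lceil\log_2T\rceil$ |
|---|---|---|---|---|---|
| Regret | $T$ | $T^{3/4}$ | $T^{2/3}$ | $T^{5/8}$ | $T^{1/2}$ |

The staircase arises because a band rule earns both the width of its band and the amounts by which prices jump past its thresholds. Half a unit of leverage pays for the width. If regret $r\sqrt T$ is allowed, each further unit pays for the jumps whose sizes lie within a factor $r$ of one another. Jumps smaller than $r/\sqrt T$ can be ignored. So $k-1$ further units suffice when $r^{k}=\sqrt T$. A price process made of nested bubbles shows that this accounting is exact.

The optimal algorithm is not efficient, and our second result (Theorem 4.3) indicates that this is unavoidable. Under a standard hardness assumption, polynomial-time traders with constant leverage cannot guarantee any exponent below one. This covers every efficient method that first optimizes a proxy and then trades.

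Two variants behave better. Baskets of a fixed number of assets can be learned efficiently at leverage $3/2$ (Proposition 3.4). If the benchmark trades exactly at its thresholds, leverage one gives regret $\tilde O(\sqrt T)$, even with transaction costs (Corollary 3.5).

### 1.1 Related work

Threshold rules are standard in pairs trading [GGR06], and portfolios for them are commonly selected by optimizing a proxy [Cd13]. The $O(T^{3/4})$ proxy regret of [AHM13] was improved to $\tilde O(\sqrt T)$ in a later version of that work; see also [AHM15]. Regret bounds in terms of wealth are known for rebalanced portfolios [Cov91, Gar18] and for spread-based market making in one asset [AK13]. Mohri [Moh18] applies experts algorithms to statistical arbitrage. Koolen and Vovk [KV14] characterize what can be guaranteed from a large upcrossing of one asset. We know of no published regret bound for our benchmark.

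The upper bound uses minimax duality [AABR09], sequential symmetrization and chaining [RST15], and the encoding of a comparator by a learner's mistakes [BPS09]. Chaining with crossing counts as variances is familiar from the study of local times [BY81, BK92, PP15]. Here it must be done uniformly over portfolios, in any dimension, and with the exact coefficient of the drift. The lower bounds use the binary search adversary for thresholds [Lit88], a multiscale version of the bursting bubble of [BW82], and Daniely's polynomial representation of parities [Dan16].

## 2 Uniform bounds for gains with memory

Throughout, $T\ge3$, norms are Euclidean, and $C$ denotes an absolute constant that may change between occurrences. A *path* is a sequence $y_0=0,y_1,\dots,y_T\in\mathbb R^n$ whose increments $d_t=y_t-y_{t-1}$ satisfy $\|d_t\|\le1$.

In this section the path is random, with an arbitrary finitely supported law. Let $\mathbb E_t$ denote expectation given $y_0,\dots,y_t$, and let $\mu_t=\mathbb E_{t-1}d_t$. Define the *drift*

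$$A(\sigma,\tau]=\sum_{\sigma<t\le\tau}\|\mu_t\|,\qquad A=A(0,T],\qquad \bar A=\mathbb EA .$$

Put $M=\max_t\|\sum_{i\le t}(d_i-\mu_i)\|$. The triangle inequality and Doob's maximal inequality give

$$\|y_\tau-y_\sigma\|\le A(\sigma,\tau]+2M,\qquad \mathbb EM\le2\sqrt T. \tag{1}$$

A *gate* of radius $s>0$ and steepness $r$ is a sequence of maps $h_t:\mathbb R^{t+1}\to[-1,1]$ such that

$$|h_t(u)-h_t(u')|\le \frac rs\max_{0\le i\le t}|u_i-u_i'| .$$

A gate may depend on the entire past. For a real sequence $u$ and $v\in\mathbb R$, set

$$F_t(u;v)=\int_{u_{t-1}}^{u_{t-1}+v}\kappa(\xi)\,d\xi,\qquad 
\kappa(\xi)=\begin{cases}1&\xi<-s,\\ h_{t-1}(u)&|\xi|\le s,\\ -1&\xi>s.\end{cases}$$

Given $\|x\|\le1$ and a center $|\theta|\le4T$, let $u_t=\langle x,y_t\rangle-\theta$ and let $c_t$ be the projection of $u_t$ onto $[-s,s]$. Writing $\Delta$ for the increment from $t-1$ to $t$, define the *gain* of the gate by

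$$f_t=F_t(u;\langle x,d_t\rangle)=h_{t-1}\Delta c_t-\Delta(|u_t|-s)_+ . \tag{2}$$

Since $\kappa$ is nonincreasing, $f_t\le\kappa(u_{t-1})\langle x,d_t\rangle$. Hence $\mathbb E_{t-1}f_t\le\|\mu_t\|$.

For a family $\mathcal G$ of gates, let

$$Z(\mathcal G)=\sup\sum_{\sigma<t\le\tau}(f_t-\mathbb E_{t-1}f_t)\ \ge0,$$

where the supremum is over the gate, $x$, $\theta$ and $0\le\sigma\le\tau\le T$. For all these choices simultaneously,

$$\sum_{\sigma<t\le\tau}f_t\le A(\sigma,\tau]+Z(\mathcal G). \tag{3}$$

### 2.1 Main estimate and analysis

**Theorem 2.1.** *Let $\mathcal G$ contain at most $T^3$ gates, each of radius at most $s$ and steepness at most $r$, where $1\le r\le\sqrt T$. Put*

$$\Gamma=\sqrt T+\min\big\{ns,\ r\sqrt T+r^2\min(s,r\sqrt T)\big\},\qquad B=\Gamma\log^3T .$$

*Then $\mathbb EZ(\mathcal G)\le\varepsilon\bar A+C\varepsilon^{-5}B$ for every $\varepsilon\in(0,1)$.*

*Proof.* For a portfolio $x$ and an interval $I$ of positive finite length, let $g_{I,t}$ be the squared length of the part of $I$ between $\langle x,y_{t-1}\rangle$ and $\langle x,y_t\rangle$, divided by $|I|$. Define the *energy*

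$$\mathcal E=\sqrt T+\mathbb E\sup_{\|x\|\le1,\,I}\ \sum_t\big(g_{I,t}+\mathbb E_{t-1}g_{I,t}\big).$$

It is finite because $g_{I,t}\le\min(|I|,1/|I|)$. Lemma 2.3 below shows that

$$\mathbb EZ(\mathcal G)\le C\sqrt{\mathcal E}\,(\bar A+B)^{1/3}B^{1/6}. \tag{4}$$

We bound $\mathcal E$ by applying (4) to an auxiliary family.

An interval with length outside $[T^{-1/2},T^{1/2}]$ contributes at most $2\sqrt T$, and one that misses $[-T,T]$ contributes nothing. At the cost of a factor $2$, every other interval can be enlarged to $I=[\theta-s',\theta+s']$, where $|\theta|\le2T$ and $s'\in[\frac12T^{-1/2},T^{1/2}]$ is a power of two. For each such radius, let $\mathcal G_0$ contain the two gates $h_t=-c_t/s'$ and $h_t\equiv1$.

Consider the 1-Lipschitz function $H(u)=\frac1{2s'}\int_{-s'}^{s'}|u-\xi|\,d\xi$. Up to an additive constant, $H(u_t)=c_t^2/(2s')+(|u_t|-s')_+$. So the gain of the first gate satisfies

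$$g_{I,t}=\frac{(\Delta c_t)^2}{2s'}=f_t+\Delta H(u_t).$$

By (3), $\sum_tg_{I,t}\le A+Z(\mathcal G_0)+\|y_T\|$.

The gain of the second gate with center $\theta+\xi-s'$ is $-\Delta|u_t-\xi|$. Averaging over $\xi$ gives $\sum_t\mathbb E_{t-1}\Delta H(u_t)\le\|y_T\|+Z(\mathcal G_0)$. Thus $\sum_t\mathbb E_{t-1}g_{I,t}\le A+Z(\mathcal G_0)+\|y_T\|$ as well.

The family $\mathcal G_0$ has steepness $1$, so its value of $B$ is at most $3\sqrt T\log^3T\le3B$. By (1) and (4),

$$\mathcal E\le C\Big(\sqrt T+\bar A+\sqrt{\mathcal E(\bar A+B)}\Big),$$

and therefore $\mathcal E\le C(\bar A+B)$. Now (4) gives $\mathbb EZ(\mathcal G)\le C(\bar A+B)^{5/6}B^{1/6}$, and Young's inequality finishes the proof. $\square$

It remains to prove (4). Generate the path as follows. At time $t$, draw $e_t^+,e_t^-$ independently from the conditional law of $d_t$, and draw an independent fair sign $\varsigma_t$. Set $d_t=e_t^{\varsigma_t}$ and $d_t'=e_t^{-\varsigma_t}$. Given the *whole* path, $d_t'$ has the conditional law of $d_t$ given $y_0,\dots,y_{t-1}$. Let $\mathcal H_t$ be generated by $e_t^\pm$ and all draws before time $t$.

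The first lemma shows that the value of any portfolio can be tracked with a short piece of advice.

**Lemma 2.2.** *Let $\rho\in[1/T,\sqrt T]$ and $N(\rho)=\sqrt T/\rho+(\bar A/\rho)^{2/3}$. One can assign $\mathcal H_t$-measurable numbers $\hat u_{t-1},\hat v_t^\pm$, for $1\le t\le T$, to every word over an alphabet of size $CT^2$ so that the following holds. On every outcome and for every $x,\theta$, some word of length at most $\ell$ satisfies*

$$|\hat u_{t-1}-u_{t-1}|\le\rho,\qquad |\hat v_t^\pm-\langle x,e_t^\pm\rangle|^2\le\rho/\sqrt T\qquad\text{for all }t,$$

*where $\ell$ is a random variable with $\mathbb E\ell\le C\min\{n,N(\rho)\}$.*

*Proof.* If $n\le N(\rho)$, the word records a nearest point to $x$ in a $1/(2T^2)$-net of the unit ball, and $\theta$ rounded to a multiple of $\rho$. This takes $n+1$ symbols.

Otherwise, put $D=\max\{(\rho\sqrt T)^{1/2},(\rho^2\bar A)^{1/3}\}$ and $\gamma=\rho/(2D)$. Time $0$ is an *anchor*. A new anchor is placed whenever the path is at distance at least $D$ from its value at the previous anchor. Let $a(t)$ be the last anchor up to time $t$, and let $q_t=(y_t-y_{a(t)})/D$, so $\|q_t\|\le1$. Let $m$ be the number of anchors after time $0$. Expanding the squared displacements from the anchors gives

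$$D^2m\le\sum_t\big(\|d_t\|^2+2D\langle q_{t-1},d_t\rangle\big).$$

Hence $\mathbb Em\le T/D^2+2\bar A/D\le2N(\rho)$.

Start with $w=0$, and at time $t$ process the three queries $q_{t-1},e_t^+,e_t^-$. On a query $q$, repeat the update

$$w\leftarrow w+\gamma\,\mathrm{sign}(\langle x-w,q\rangle)\,q$$

while $|\langle x-w,q\rangle|>\gamma$, and then answer $\langle w,q\rangle$. Each update decreases $\|x-w\|^2$ by at least $\gamma^2$. So there are at most $\gamma^{-2}\le4N(\rho)$ updates in total.

The word records the query index and sign of each update, and the value of $u$ at each anchor, rounded to a multiple of $\rho$. For a fixed word, the answers at time $t$ can be reproduced from $\mathcal H_t$; missing entries are read as zero. Let $\hat v_t^\pm$ be the answers to $e_t^\pm$. Let $\hat u_{t-1}$ be the recorded value at $a(t-1)$ plus $D$ times the answer to $q_{t-1}$. The required bounds follow from $\rho/2+D\gamma=\rho$ and $\gamma^2\le\rho/\sqrt T$. $\square$

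**Lemma 2.3.** *Inequality (4) holds under the hypotheses of Theorem 2.1.*

*Proof.* Choose a gate and $x,\theta,\sigma,\tau$, as functions of the path, that come within $1$ of the supremum defining $Z=Z(\mathcal G)$. By the conditional law of $d_t'$,

$$\mathbb EZ\le1+\mathbb E\sum_t\varsigma_t\phi_t,\qquad 
\phi_t=\mathbf 1_{\sigma<t\le\tau}\big(F_t(u;\langle x,e_t^+\rangle)-F_t(u;\langle x,e_t^-\rangle)\big).$$

Let $\rho_i=2^{-i}\sqrt T$ for $0\le i\le L$, where $\rho_L\in[1/T,2/T)$. Put $N_i=N(\rho_i)$ and $\lambda_i=\rho_i+\min(r\rho_i,s)$. Define $\phi_t^i$ like $\phi_t$, using the approximations of Lemma 2.2 at scale $\rho_i$.

*Approximation error.* Let $s'$ be the radius of the chosen gate. Let $m_0$ and $m_\pm$ be the lengths of the parts of $[-s',s']$ and $[\pm s'-\rho_i,\pm s'+\rho_i]$ between $u_{t-1}$ and $u_{t-1}+v$. Changing first the increment, then the starting point, and then the value of the gate, we obtain

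$$|F_t(\hat u;\hat v)-F_t(u;v)|\le|\hat v-v|+2(m_++m_-)+\min(2,r\rho_i/s')\,m_0 .$$

The square of the right side is at most

$$C\lambda_i\Big(\frac1{\sqrt T}+\frac{m_+^2+m_-^2}{2\rho_i}+\frac{m_0^2}{2s'}\Big).$$

For the increment $d_t$, the terms involving $m_0,m_\pm$ have the form $g_{I,t}$, for three intervals determined by the path. For $d_t'$, their conditional expectations given the path are the corresponding $\mathbb E_{t-1}g_{I,t}$. Therefore

$$\mathbb E\sum_t(\phi_t-\phi_t^i)^2\le C\lambda_i\mathcal E. \tag{5}$$

Set $\phi^{-1}=0$. Since $\lambda_{i-1}\le2\lambda_i$ and $\sum_t\phi_t^2\le4T\le4\lambda_0\mathcal E$, the bound (5) also holds for $\phi^i-\phi^{i-1}$, for every $i\ge0$.

*Chaining.* Consider countably many sequences $\delta^\omega$, with $\delta_t^\omega$ measurable in $\mathcal H_t$, and weights $\pi_\omega>0$ of sum at most $1$. Every random index $\omega$ satisfies

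$$\mathbb E\sum_t\varsigma_t\delta_t^\omega\le\Big(2\,\mathbb E\log\frac1{\pi_\omega}\cdot\mathbb E\sum_t(\delta_t^\omega)^2\Big)^{1/2}. \tag{6}$$

Indeed, for each $\eta>0$ the sum $\sum_\omega\pi_\omega\exp\big(\sum_t[\eta\varsigma_t\delta_t^\omega-\eta^2(\delta_t^\omega)^2/2]\big)$ has expectation at most $1$. Keep only the selected term, apply Jensen's inequality, and optimize $\eta$.

The sequence $\phi^i-\phi^{i-1}$ is indexed by the gate, $\sigma$, $\tau$ and at most two words. We can therefore choose weights with $\mathbb E\log(1/\pi_\omega)\le C\min(n,N_i)\log T$. For the remainder, (5) and Cauchy–Schwarz give $\mathbb E\sum_t|\phi_t-\phi_t^L|\le C\sqrt{r\mathcal E}$. Hence

$$\mathbb EZ\le1+C\sqrt{r\mathcal E}+C\sqrt{\mathcal E\log T}\sum_i\sqrt{\lambda_i\min(n,N_i)}. \tag{7}$$

Summing geometric series gives

$$\begin{aligned}
\sum_i\sqrt{\rho_iN_i}&\le C\big(T^{1/4}\log T+\bar A^{1/3}T^{1/12}\big),\\
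\sum_i\sqrt{\min(r\rho_i,s)N_i}&\le C\Big((r\sqrt T)^{1/2}\log T+\bar A^{1/3}\big(r^2\min(s,r\sqrt T)\big)^{1/6}\Big).
\end{aligned}$$

In the second line, the terms containing $\bar A$ peak at $\rho_i\approx\min(s/r,\sqrt T)$. Also $\sum_i\sqrt{\min(r\rho_i,s)\,n}\le C\sqrt{ns}\log T$. So the sum in (7) is at most $C(\Gamma^{1/2}\log T+\bar A^{1/3}\Gamma^{1/6})$. Since $r\le\Gamma$, this proves (4). $\square$

## 3 Application to finance

### 3.1 Problem definition

The path now represents the prices of $n$ assets, relative to their initial values, and is chosen by an adversary.

A *band rule* consists of a portfolio $\|x\|\le1$ and thresholds $a<b$. Write $z_t=\langle x,y_t\rangle$. The rule starts with no position. At each time $t\ge0$, it buys one unit of $x$ if it has no position and $z_t\le a$. It sells if it holds a unit and $z_t\ge b$. Its profit is the sum of $\Delta z_t$ over the steps during which it holds the unit.

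Let $\Pi^*(y)$ be the supremum of this profit over all band rules. It also dominates every average of band rules, including any position in $[0,1]$ that is a nonincreasing function of $z_t$.

A *trader with leverage $\Lambda$* chooses a position $\|p_t\|\le\Lambda$ after seeing $y_0,\dots,y_{t-1}$, and earns $\langle p_t,d_t\rangle$. The minimax regret is

$$R_\Lambda(n,T)=\inf_{p}\ \sup_y\Big[\Pi^*(y)-\sum_{t=1}^T\langle p_t,d_t\rangle\Big].$$

Randomization does not reduce it, since a random position can be replaced by its mean. Never trading gives $R_\Lambda\le T$.

**Theorem 3.1 (main theorem).** *If $0\le\Lambda<3/2$, then $R_\Lambda(n,T)\ge c_\Lambda T$. If $k\ge2$ is an integer and $k-\frac12<\Lambda<k+\frac12$, then*

$$c_\Lambda\,r_k\sqrt T\le R_\Lambda(n,T)\le C_\Lambda\,r_k\sqrt T\log^3T,\qquad 
r_k=\min\Big\{T^{\frac1{2k}},\big(1+n/\sqrt T\big)^{\frac1{k-1}}\Big\}.$$

*The positive constants depend only on $\Lambda$.*

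The upper bound follows from Theorem 3.2 and the lower bounds from Theorem 4.2.

### 3.2 Parameter setting

Fix $k\ge2$ and $\varepsilon\in(0,\frac14]$, and write $r=r_k$. We may assume $k\le T$ and $2/\varepsilon\le\sqrt T$, since otherwise the regret bounds below are trivial. We use two kinds of gates.

1. **Band gates.** For each positive multiple $s\le T$ of $1/T$, let $\beta(u)$ equal $1$ for $u\le(1-\varepsilon)s$, equal $-1$ for $u\ge s$, and be linear in between. Starting from $h_{-1}=0$, let $h_t$ be the projection of $h_{t-1}$ onto $[-\beta(-u_t),\beta(u_t)]$. This is a generalized play operator [KP89]. The median of three numbers is 1-Lipschitz in the maximum norm, so by induction this gate of radius $s$ has steepness $2/\varepsilon$. For this family, $\Gamma\le C\varepsilon^{-3}\sqrt T$.

2. **Jump gates.** Let $J_i=r^{i-k+1}$ for $1\le i\le k-1$. Let $J_0=r^{1-k}$ if $r=T^{1/(2k)}$, and $J_0=T^{-1/2}$ otherwise. Then $J_0<\dots<J_{k-1}=1$ and $J_0T\le r\sqrt T$. Gate $i$ has radius $s=(J_i-J_{i-1})/2$. Its value is $1$ for $u_t\le-s-J_{i-1}$, is $-1$ for $u_t\ge-s$, and is linear in between. Its steepness is at most $J_i/J_{i-1}$.

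The jump gates with $J_i/J_{i-1}=r$ have $\Gamma\le3r\sqrt T$. The only possible exception is gate $1$ when $r^{k-1}=1+n/\sqrt T$. That gate has steepness at most $\sqrt T$ and $\Gamma\le\sqrt T+nJ_1\le2r\sqrt T$.

Let $Z$ be the maximum of $Z(\mathcal G)$ over these two or three families. Theorem 2.1, applied with $\varepsilon/3$, gives

$$\mathbb EZ\le\varepsilon\bar A+C\varepsilon^{-8}r\sqrt T\log^3T. \tag{8}$$

### 3.3 Algorithm and analysis

**Algorithm 1** (Minimax trading)

1. Set $V_T=\Pi^*$.
2. For $t=T,\dots,1$, define
$$V_{t-1}(y_0,\dots,y_{t-1})=\min_{\|p\|\le\Lambda}\ \sup_{\|d\|\le1}\big[V_t(y_0,\dots,y_{t-1},y_{t-1}+d)-\langle p,d\rangle\big].$$
3. In round $t$, hold a minimizing $p$ for the observed history.

By backward induction, its worst-case regret is $V_0=R_\Lambda(n,T)$. The task is to bound this value.

**Theorem 3.2.** *Let $k\ge2$, $\varepsilon\in(0,\frac14]$ and $\Lambda\ge(1+3\varepsilon)(k-\frac12)$. Then Algorithm 1 has regret at most $Ck\varepsilon^{-8}r_k\sqrt T\log^3T$. In particular, leverage $2\lceil\log_2T\rceil$ gives regret $O(\sqrt T\log^4T)$ in every dimension.*

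*Proof.* By Lemma 3.3 below, it suffices to bound $\mathbb E\Pi^*-\Lambda\bar A$ for every finitely supported law. Fix such a law, a path in its support, and a band rule.

Let $\sigma$ and $\tau$ be the times of the first and last sales, or $\sigma=\tau=0$ if there is no sale. There is at most one holding period before $\sigma$ and at most one after $\tau$. By (1), together they earn at most

$$A(0,\sigma]+A(\tau,T]+4M. \tag{9}$$

Suppose $(\sigma,\tau]$ contains $U\ge1$ purchases, and hence $U$ sales. Then $a,b\in[-T,T]$, $b-a\le T$, and $z_\sigma,z_\tau\in[b,b+1]$. The profit on this interval is

$$(b-a)U+\sum_{\text{sales}}(z_t-b)+\sum_{\text{purchases}}(a-z_t). \tag{10}$$

Because $|z_\tau-z_\sigma|\le1$, equations (2) and (3) show that each of our gates, applied to $x$ or $-x$, satisfies

$$\sum_{\sigma<t\le\tau}h_{t-1}\Delta c_t\le A(\sigma,\tau]+Z+1. \tag{11}$$

*The width of the band.* Let $s$ be the largest multiple of $1/T$ with $2s\le b-a$. Since $U\le T/2$, we have $(b-a)U\le2sU+1$. If $s>0$, use the band gate of radius $s$ with center $(a+b)/2$.

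This gate equals $-1$ at sales and $1$ at purchases. It decreases only when $c_t>(1-\varepsilon)s$, and increases only when $c_t<-(1-\varepsilon)s$. Also $h_\sigma c_\sigma=h_\tau c_\tau$. Summation by parts over $(\sigma,\tau]$ gives

$$\sum h_{t-1}\Delta c_t=-\sum c_t\Delta h_t\ge(1-\varepsilon)s\sum|\Delta h_t|\ge4(1-\varepsilon)sU.$$

Thus, also when $s=0$,

$$(b-a)U\le\frac{A(\sigma,\tau]+Z+1}{2(1-\varepsilon)}+1. \tag{12}$$

*The overshoots.* At a sale, $z_{t-1}<b\le z_t\le b+1$. So $z_t-b\le J_0+\sum_{i=1}^{k-1}o_{i,t}$, where $o_{i,t}$ is the length of $[0,z_t-b]\cap[J_{i-1},J_i]$.

Use jump gate $i$ with center $b+(J_{i-1}+J_i)/2$. Whenever $h_{t-1}>-1$, the value $c_{t-1}$ is at its minimum. Hence $(1+h_{t-1})\Delta c_t\ge0$ at all times, and at a sale this quantity equals $2o_{i,t}$. By (11) and $|c_\tau-c_\sigma|\le1$,

$$\sum_{\text{sales}}o_{i,t}\le\tfrac12\big(A(\sigma,\tau]+Z+2\big).$$

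The same argument with $-x$ and level $-a$ handles the purchases. The two sums in (10) therefore total at most $J_0T+(k-1)(A(\sigma,\tau]+Z+2)$.

Adding (9) and (12), and taking the supremum over rules, we obtain

$$\Pi^*\le\frac{k-\frac12}{1-\varepsilon}(A+Z+2)+4M+1+r\sqrt T .$$

Take expectations and use (1), (8) and $\frac{1+\varepsilon}{1-\varepsilon}\le1+3\varepsilon$. For the last assertion, set $k=\lceil\log_2T\rceil$ and $\varepsilon=\frac14$. $\square$

**Lemma 3.3.** *For every bounded function $\Phi$ of the path, the minimax regret against $\Phi$ at leverage $\Lambda$ equals $\sup(\mathbb E\Phi-\Lambda\bar A)$, taken over finitely supported laws.*

*Proof.* The set of traders is a product of balls, so it is convex and compact in the product topology. Expected regret is continuous and convex in the trader, and affine in the law. Under these conditions, Fan's minimax theorem [Fan53] allows us to exchange the minimum over traders with the supremum over the convex set of laws. Against a known law, the best trader aligns $p_t$ with $\mu_t$ and earns $\Lambda\bar A$ in expectation. $\square$

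### 3.4 Pairs trading and limit orders

**Proposition 3.4.** *Against band rules whose portfolios have at most $\nu$ nonzero coordinates, regret $O(\sqrt{\nu T\log(nT)})$ is attainable at leverage $3/2$ in time $(nT)^{O(\nu)}$.*

The leverage is optimal, since the linear lower bound in Theorem 3.1 holds for a single asset.

*Proof.* Given a rule, choose $\hat x$ from a fixed $T^{-2}$-net of the $\nu$-sparse vectors in the unit ball, so that $\hat z_t=\langle\hat x,y_t\rangle$ is within $1/T$ of $z_t$. Choose multiples $a^\pm,b^\pm$ of $1/T$ on the indicated sides of $a$ and $b$, at distances between $1/T$ and $2/T$ from them.

Consider an expert that holds $\hat x$ during the two holding periods counted in (9). During $(\sigma,\tau]$, it holds $(\chi^1+\chi^2+\chi^3-\frac32)\hat x$. Here $\chi^1_t=\mathbf 1[\hat z_t\le b^+]$, $\chi_t^2=\mathbf 1[\hat z_t<a^-]$, and $\chi^3$ is the position of the band rule $(\hat x,a^+,b^-)$, or zero if $a^+\ge b^-$.

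The quantity $\chi^1_{t-1}\Delta\hat z_t-\Delta\min(\hat z_t,b^+)$ is always nonnegative, and is at least $z_t-b-3/T$ at a sale. Since $|\hat z_\tau-\hat z_\sigma|\le2$, the term $\chi^1$ earns at least the first sum in (10), minus $O(1)$. Likewise, $\chi^2$ earns at least the second sum, minus $O(1)$. The term $\chi^3$ earns at least $(b-a-4/T)U$, and the constant term costs at most $3$. So the expert earns at least the profit of the rule, minus $O(1)$.

An expert is specified by $\hat x$, four levels of magnitude $O(T)$, and four times. There are $(nT)^{O(\nu)}$ experts, and exponential weights [CBL06] over them gives the claim. $\square$

Next suppose that the benchmark trades exactly at $a$ and $b$, as with limit orders, and pays $\gamma\in[0,1]$ per trade. Its value is $\Pi_\gamma=\sup\,(b-a-2\gamma)\cdot(\text{number of sales})$. The trader pays $\gamma\|p_t-p_{t-1}\|$ in round $t$, with $p_0=0$.

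**Corollary 3.5.** *At leverage $1$, regret $O(\sqrt T\log^3T)$ against $\Pi_\gamma$ is attainable net of costs, uniformly in $n$ and $\gamma$.*

*Proof.* First let $\gamma=0$. Rules with at most one sale earn at most $A+2M$. Let $\Pi'$ be the supremum over the other rules, or zero if there are none. For a rule with $U+1\ge2$ sales, combine $b-a\le A(0,\sigma]+2M$ with (12) at $\varepsilon=\frac14$:

$$\tfrac54(b-a)(U+1)\le(b-a)(1+\tfrac32U)\le A+Z+2M+3.$$

Only band gates are needed here, so $\mathbb E\Pi'\le\bar A+C\sqrt T\log^3T$ for every law. By Lemma 3.3, some trader $p$ with leverage $1$ earns at least $\Pi'-C\sqrt T\log^3T$ on every path. Under any law, it earns at most $A+|\sum_t\langle p_t,d_t-\mu_t\rangle|$, and the last term has mean at most $\sqrt T$. Combining the two kinds of rules,

$$\mathbb E\Pi_0\le\bar A+C\sqrt T\log^3T. \tag{13}$$

For $\gamma>0$ we use shadow prices [JK95]. Fix a law, and write the cost as the maximum of $\sum_t\langle\psi_{t-1},p_t-p_{t-1}\rangle$ over adapted $\psi$ with $\|\psi_t\|\le\gamma$ and $\psi_T=0$. By summation by parts and the minimax theorem, the optimal expected net profit equals $\mathbb E\sum_t\|\mathbb E_{t-1}\Delta(y_t+\psi_t)\|$ for some such $\psi$. By Jensen's inequality, this is at least the expected drift of $y+\psi$ in its own filtration.

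If $b-a>2\gamma$, every upcrossing of $[a,b]$ by $\langle x,y\rangle$ gives an upcrossing of $[a+\gamma,b-\gamma]$ by $\langle x,y+\psi\rangle$. Apply (13) to $(y+\psi-\psi_0)/3$, and exchange minimum and supremum as in Lemma 3.3. $\square$

## 4 Lower bounds

### 4.1 Nested bubbles

Fix integers $k\ge1$, $K\ge100k$, $r\ge K$ and $W\ge1$. Put

$$\ell_i=\tfrac12r^{i-k}\quad(1\le i\le k),\qquad \ell_0=\ell_1/K,\qquad \delta=\ell_0/2,\qquad N=Wr,$$

and let $\eta$ be either $\delta/K$ or $0$.

The price $w$ of the first asset makes $N$ *excursions*, grouped into $W$ *windows* of $r$ excursions each. Excursion $j$ has sign $(-1)^j$. At level $0$ of this excursion, $|w|=\delta+\xi_j$, where $\xi_j$ is defined below. At level $i\ge1$, $|w|=\ell_i-\delta$.

From level $i<k$, the price moves to level $i+1$ with probability $\ell_i/\ell_{i+1}$. Otherwise it moves to level $0$ of the next excursion. From level $k$ it always moves to the next excursion. It is frozen once excursion $N+1$ begins.

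The last level reached is the *height* of the excursion. Heights are independent, and $\Pr(\text{height}\ge i)=\ell_0/\ell_i$.

Let $\epsilon_j=1$ if excursion $j$ has positive height, and $\epsilon_j=-1$ otherwise. Define

$$\xi_j=\eta\sum_{1\le i<j}2^{-i}\epsilon_i,\qquad b=\delta+\xi_{N+1}.$$

When $\eta>0$, the sign of $b-(\delta+\xi_j)$ is $\epsilon_j$.

All steps have size at most $1$. Without the perturbations $\xi_j$, the step from every level below $k$ has mean zero. The perturbations change each conditional mean by at most $2\eta$. Level $k$ is reached with probability $\ell_0/\ell_k$ and has unperturbed drift $\ell_k$. Hence

$$\bar A\le N\big(\ell_0+2(k+1)\eta\big)\le(1+2k/K)N\ell_0. \tag{14}$$

We may insert steps at the start of each window, during which $w$ pauses and other assets move. These assets will let a portfolio have value $u=w-S$, up to an additive constant that is absorbed into the thresholds. We call $S$ the *shift*.

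An excursion $j$ of height $i$ is *served* if, from the last time point of excursion $j-1$ through the last time point of excursion $j$, the shift equals $(-1)^j\ell_{i-1}$ when $i\ge2$, and equals $0$ when $i\le1$.

**Lemma 4.1.** *Suppose that every excursion that is not first in its window is served with probability at least $1-5k/K$, conditionally on its height. Suppose also that $|u|\le2$ at the end. If $\eta>0$, the band $(-b,b)$ applied to $u$ has expected profit at least*

$$(1-9k/K)\,(k+\tfrac12)\,N\ell_0-2 .$$

*If $\eta=0$, the same holds with $k-\frac12$ in place of $k+\frac12$.*

*Proof.* Purchases occur at negative values and sales at positive ones. So the profit is at least $\sum_{\text{trades}}|u_t|-2$.

Consider a served excursion of height $i$, with positive sign; the other sign is symmetric. The preceding excursion ends with $u\le-b$, so the rule holds a unit.

- If $i=0$, it sells at $\delta+\xi_j\ge b$.
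- If $i=1$ and $\eta>0$, then $\delta+\xi_j<b$, and it sells at $\ell_1-\delta$.
- If $i\ge2$, the shift keeps $u$ negative before the top, and it sells at $\ell_i-\ell_{i-1}-\delta$.

The trade is worth at least $(1-2/K)\ell_i$ for $i\ge1$, and at least $(1-2/K)\ell_0/2$ for $i=0$. Height $i$ has probability at least $(1-1/K)\ell_0/\ell_i$. At least $(1-1/K)N$ excursions are not first in their windows. Sum over the heights, omitting $i=1$ when $\eta=0$. $\square$

### 4.2 Unrestricted traders

**Theorem 4.2.** *Let $\Lambda<k+\frac12$. If $k=1$, then $R_\Lambda(n,T)\ge cT$. If $k\ge2$, then $R_\Lambda(n,T)\ge c\,r_k\sqrt T$. The constant $c>0$ depends only on $k$ and $\Lambda$.*

*Proof.* We exhibit laws and apply Lemma 3.3. Buying and holding is a band rule, so a simple random walk gives $R_\Lambda\ge c\sqrt T$. This also lets us disregard additive constants below.

Take $\eta=\delta/K$, and choose $K$ so large that

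$$(1-11k/K)(k+\tfrac12)>\Lambda(1+2k/K). \tag{15}$$

For $k=1$, take $r=K$, $W=\lfloor T/(2K)\rfloor$ and $S=0$. The process takes at most $2N\le T$ steps. Lemma 4.1 and (14) give regret $\Omega(N\ell_0)=\Omega(T)$.

Now let $k\ge2$. We may assume $r_k\ge K$, which implies $n\ge\sqrt T$. Set

$$r=\lfloor r_k\rfloor,\qquad W=\Big\lfloor\frac{r^{k-1}\sqrt T}{3K}\Big\rfloor,\qquad D=\Big\lfloor\sqrt{\frac T{2KW}}\Big\rfloor .$$

Then $1\le W\le n$, $N\le T/(3K)$ and $D^2\ge T/(8KW)$.

At the start of window $v\ge2$, asset $v$ performs an independent simple random walk until it reaches a value $Y_v\in\{-D,D\}$, where it stays. These walks add no drift.

*The shift.* To each excursion of height $i\ge2$ in window $v_0$, attach the tent function

$$v\mapsto\ell_1\big(r^{i-2}-|v-v_0|\big)_+ ,$$

whose peak is $\ell_{i-1}$. Let $S(v)$ be the maximum of the tents of positive excursions minus the maximum of the tents of negative ones. Empty maxima are zero. Then $|S|\le\frac12$ and $|S(v)-S(v-1)|\le2\ell_1$.

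An excursion that is not first in its window is served unless the tent of another excursion is nonzero on that window. This event is independent of its height. Its probability is at most

$$\sum_{i=2}^k2r^{i-2}\cdot r\cdot\frac{\ell_0}{\ell_i}\le\frac{2k}K .$$

*The portfolio.* In hindsight, take $x_1=1$ and $x_v=-(S(v)-S(v-1))/Y_v$. This produces the shift $S(v)$ in window $v$, up to a constant. Moreover,

$$\sum_{v\ge2}x_v^2\le\frac{Wr^{2-2k}}{D^2}\le\frac{8KW^2r^{2-2k}}{T}\le\frac1K .$$

Normalizing $x$ and the thresholds therefore retains a fraction $1-1/K$ of the profit.

*The horizon.* The first asset makes at most $(k+1)N\le T/2$ steps. The walks have expected total length at most $WD^2\le T/(2K)$. So they take at most $T/2$ steps with probability at least $1-1/K$, independently of the heights. Truncate the process at time $T$, and use $\Pi^*\ge0$ when the walks take longer.

The trades counted in Lemma 4.1 depend only on the heights. Hence $\mathbb E\Pi^*\ge(1-11k/K)(k+\frac12)N\ell_0-2$. By (14) and (15), the regret is $\Omega(N\ell_0)$. Finally, $N\ell_0=Wr^{2-k}/(2K)=\Omega(r_k\sqrt T)$. $\square$

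The perturbations $\xi_j$ require prices with many digits, but they account for only one unit of leverage. With $\eta=0$, prices have $O(\log T)$ bits, and the same bounds hold for $\Lambda<k-\frac12$.

### 4.3 Polynomial-time traders

We use the following form of the noisy XOR, or sparse LPN, assumption, which goes back to [Fei02, Ale03].

**Assumption.** There is $\alpha>0$ such that the following holds for every constant noise rate in $(0,\frac12)$ and every sufficiently large constant $q$. Let $\zeta\in\{0,1\}^m$ be uniform. A *sample* is a uniform $q$-element set $I\subseteq[m]$ with the label $\lambda=\bigoplus_{i\in I}\zeta_i$, flipped independently at the noise rate. No randomized polynomial-time algorithm distinguishes, with constant advantage, $\lfloor m^{\alpha q}\rfloor$ such samples from samples with independent uniform labels.

**Theorem 4.3.** *Under this assumption, for all constants $\Lambda,c_1,c_2>0$, no randomized polynomial-time trader with leverage $\Lambda$ has expected regret $O(n^{c_1}T^{1-c_2})$ on all paths.*

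*Proof.* The other assets will announce coming bubbles in an encrypted form that a fixed portfolio can decrypt. Fix an integer $k\ge4\Lambda+4$, and let $K=100k$ and $\eta=0$. Use noise rate $1/K$ and a large constant $q$, chosen below. Asymptotics are as $m\to\infty$.

*Linear decryption.* With probability $1-o(1)$, the fraction of ones in $\zeta$ is within $1/q$ of $\frac12$. Fix such a $\zeta$. By Hoeffding's inequality, $X=\sum_{i\in I}\zeta_i$ is within $1+\sqrt{q\log K}$ of $q/2$, except with probability at most $1/K$. As in [Dan16], interpolate $(-1)^X$ on this range by a polynomial $P$ of degree at most $g=\lceil2+2\sqrt{q\log K}\rceil$.

Let $\varphi(I)$ be indexed by the subsets of $[m]$ of size at most $g$, with entry $1$ on the subsets of $I$ and $0$ elsewhere. Encrypt a bit $\beta$, using a fresh sample $(I,\lambda)$, as

$$\psi=\big(1,\ (-1)^{\lambda+\beta}\varphi(I)\big),\qquad \|\psi\|\le2^q .$$

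Expand $P$ in the polynomials $\binom Xj=\sum_{J\subseteq I,\,|J|=j}\prod_{i\in J}\zeta_i$. This gives a vector $\chi$, depending only on $\zeta$, with $\|\chi\|=O(m^{g/2})$ and

$$\langle\chi,\psi\rangle=\tfrac12\big(1-(-1)^{\lambda+\beta}P(X)\big).$$

The right side equals $\beta$ except with probability at most $2/K$. If the labels are uniform instead, $\psi$ is independent of $\beta$.

*The prices.* Choose an integer $\Theta=O(m^{g/2})$ that is at least $\sqrt{2k}\,\|\chi\|$ for every $\zeta$. Set

$$r=m^g,\qquad N=m^{\lfloor\alpha q/5\rfloor},\qquad T=(k+2)N.$$

Since $g=O(\sqrt q)$, we can choose $q$ with $\min(1,c_2)\lfloor\alpha q/5\rfloor>g(k+c_1)$. Then $r^{k-1}$ divides $N$. For large $m$, also $r\ge4kK\Theta2^q$.

Generate the bubble process. For each $2\le i\le k$, divide the excursions into blocks of length $r^{i-1}$. For each block and each sign $\varsigma$, encrypt the bit indicating whether the block contains an excursion of height $i$ and sign $\varsigma$. Reserve a group of assets for each pair $(i,\varsigma)$, and give it the price vector $\Theta\ell_{i-1}\psi$ during the block. All changes are made in one inserted step at the start of a window. In total $n=O(m^g)$, and there are at most $T$ steps.

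Each displayed vector has norm at most $\ell_i/(4kK)=r^{i-1}\ell_0/(4k)$. So the inserted steps have norm at most $1$, and their total length is at most $N\ell_0$.

*Uniform labels.* The displays are independent of the bubble process. By (14) with $\eta=0$, every trader has expected profit at most $2\Lambda N\ell_0$.

*XOR labels.* Give weight $1$ to the first asset and weight $-\varsigma\chi/\Theta$ to group $(i,\varsigma)$. This portfolio has norm at most $\sqrt2$. Its shift is $\sum_{i,\varsigma}\varsigma\ell_{i-1}\langle\chi,\psi_{i,\varsigma}\rangle$, which has magnitude at most $1$.

An excursion that is not first in its window is served unless a current decryption fails or, for some $i$, its level-$i$ block contains another excursion of height $i$. Given its height, these events have total probability at most $5k/K$. By Lemma 4.1,

$$\mathbb E\Pi^*\ge\tfrac k2N\ell_0-2\ge(2\Lambda+2)N\ell_0-2 .$$

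Our choice of $q$ gives $N\ell_0\to\infty$ and $n^{c_1}T^{1-c_2}=o(N\ell_0)$. A trader with the stated regret would thus earn at least $(2\Lambda+1)N\ell_0$ in expectation.

Profits are bounded in magnitude by $\Lambda T$. Averaging $T^3$ runs on fresh samples therefore distinguishes the two cases with probability $1-o(1)$. This takes polynomial time and $O(N^4)\le m^{\alpha q}$ samples, contradicting the assumption. $\square$

## 5 Conclusion

A portfolio and its trading thresholds can be learned jointly, with a profit guarantee on every price path and in every dimension. The optimal regret exponent is governed by the integer nearest to the leverage. Small baskets admit efficient algorithms, while general portfolios do not at any constant leverage, under the noisy XOR assumption.

Three questions remain. We have not determined the rate in high dimension at the critical leverages $\frac32,\frac52,\dots$. The upper and lower bounds differ by a factor $\log^3T$. Finally, the hardness proof relies on overshoots, so it leaves open whether the guarantee of Corollary 3.5 can be attained in polynomial time.
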